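\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\wn}[1]{\|#1\|_{\omega}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Higher-Order Momentum Tracking: Optimal Accelerated Rates for Distributed Optimization on Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum is a standard way to speed up gradient methods. Yet the known guarantees for decentralized non-convex optimization on compact submanifolds, including that of Riemannian Momentum Tracking, bound the squared Riemannian gradient only by $\mathcal{O}(1/K)$ after $K$ iterations. In this paper, we propose Higher-Order Momentum Tracking (HMTracking), a first-order algorithm in which momentum improves the order of convergence. For local functions of smoothness order $2+\nu$, $\nu\in[0,2]$, we prove the rate $\mathcal{O}(K^{-(4+4\nu)/(4+3\nu)})$. This is $\mathcal{O}(K^{-8/7})$ for Lipschitz Hessians, attained deterministically, and $\mathcal{O}(K^{-6/5})$ for Lipschitz third derivatives, attained with a shared random seed. The rates have no logarithmic factor, need only a constant number of communication rounds per gradient on average, and hold over time-varying networks. With Chebyshev mixing on a fixed network, the gradient and communication complexities both match a lower bound that we prove for zero-respecting algorithms.
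\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, Compact submanifold, Momentum tracking, Acceleration, Lower bound
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} estimation and learning tasks are solved by networks of agents that keep their own data and talk only to their neighbors. In Euclidean space, gradient tracking lets such agents converge exactly with a constant step-size~\cite{qu}. In principal component analysis and other models with orthogonality constraints, the shared variable must also lie on a compact smooth submanifold $\M\subset\mathbb{R}^{d\times r}$. This leads to the problem
\begin{equation}
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n,\quad x_i\in\M,
\label{problem}
\end{equation}
where the smooth, possibly non-convex function $f_i$ is known to agent $i$ alone.

\begin{table}[t]
\caption{Guarantees for problem (\ref{problem}) after $K$ iterations. The last row holds in expectation. Restarts in this paper add $\mathcal{O}(1)$ rounds per iteration on average.}
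\centering
\begin{tabular}{lccccc}
\hline
Method & Lipschitz derivative & Consensus & Consensus error & $\|\grad f\|^2$ & Momentum\\
\hline
DRGTA~\cite{chen21}, DPRGT~\cite{deng} & first & multi-step & $\mathcal{O}(K^{-1})$ & $\mathcal{O}(K^{-1})$ & no\\
DPRGC~\cite{hu} & first & single-step & $\mathcal{O}(K^{-1})$ & $\mathcal{O}(K^{-1})$ & no\\
RMTracking~\cite{rmt} & first & multi-step & $\mathcal{O}(K^{-1})$ & $\mathcal{O}(K^{-1})$ & yes\\
\hline
\textbf{This paper}, $\nu=0$ & first & single-step & $\mathcal{O}(K^{-1})$ & $\mathcal{O}(K^{-1})$ & no\\
\textbf{This paper}, $\nu=1$ & first, second & single-step & $\mathcal{O}(K^{-10/7})$ & $\mathcal{O}(K^{-8/7})$ & yes\\
\textbf{This paper}, $\nu=2$ & first, third & single-step & $\mathcal{O}(K^{-8/5})$ & $\mathcal{O}(K^{-6/5})$ & yes\\
\hline
\end{tabular}
\label{summary}
\end{table}

Ref.~\cite{chen21} obtained the rate $\mathcal{O}(1/K)$ by gradient tracking on the Stiefel manifold, and Ref.~\cite{deng} carried it over to general compact submanifolds. Both use several consensus steps per iteration. Ref.~\cite{hu} showed that one step suffices, and EXTRA-type methods have since been developed for composite problems~\cite{prextra} and without retractions~\cite{rfextra}. We know of no guarantee of better order than $1/K$ for general non-convex objectives in this line of work.

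Our starting point is the RMTracking algorithm of Chen \emph{et al.}~\cite{rmt}. For a momentum weight $\beta$, a small step-size $\alpha$, and a number of consensus steps that grows with $\log n$, their main theorem states the rate $\mathcal{O}(\frac{1-\beta}{\alpha K})$. However, it requires $\alpha=\mathcal{O}((1-\beta)^2)$, so increasing $\beta$ does not improve the best admissible bound. Those authors leave faster rates for future work.

In centralized optimization, acceleration comes from higher-order smoothness. Throughout, accuracy $\epsilon$ refers to the \emph{squared} gradient norm. Ref.~\cite{cupg} obtained the complexities $\epsilon^{-7/8}\log\frac1\epsilon$ and $\epsilon^{-5/6}\log\frac1\epsilon$ for Lipschitz second and third derivatives. The first logarithm was removed in~\cite{lilin}; see also~\cite{double}, and~\cite{marumo} for H\"older Hessians. The second logarithm is still present in the recent bounds of~\cite{xiong,zhang}. Refs.~\cite{zhou,zhang} proved lower bounds showing that these exponents are optimal in Euclidean space. On manifolds, Ref.~\cite{cb} reached the exponent $7/8$ up to logarithms. A network can imitate such methods by averaging almost exactly at every iteration, but this is the cost that tracking is meant to avoid.

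\subsection{Contribution}
Table~\ref{summary} compares our guarantees with earlier ones. We make three contributions.
\begin{enumerate}
\item We design HMTracking, whose momentum has a memory of $T$ iterations. Thus $T$ plays the role of $\frac1{1-\beta}$. We prove the rate $\mathcal{O}(\frac{1}{\alpha TK})$ with a step-size $\alpha$ that is \emph{independent of $T$}, using single-step consensus over time-varying networks (Theorem~\ref{main}).
\item Under smoothness of order $2+\nu$, the memory may grow as $K^{\nu/(4+3\nu)}$. This gives the rates $K^{-8/7}$ and $K^{-6/5}$ without logarithms (Corollary~\ref{cor}). The latter applies whenever the $f_i$ are $C^4$, in particular to the eigenvalue problem studied in~\cite{rmt}.
\item We prove matching lower bounds on gradient and communication rounds for every $\nu\in[0,2]$ (Theorem~\ref{lower}). The case $\nu=0$ is the setting of~\cite{rmt}, so zero-respecting methods need extra smoothness to obtain a dimension-free rate better than $1/K$.
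\end{enumerate}

\subsection{Notation}
Let $f=\frac1n\sum_if_i$ and $f^*=\min_\M f$. Points of $\mathbb{R}^{d\times r}$ carry the Frobenius norm, and multilinear maps the operator norm. For a stack $\bb x=(x_1,\dots,x_n)$, we write
\[
\hat x=\frac1n\sum_ix_i,\qquad x_i^\perp=x_i-\hat x,\qquad |\bb x|^2=\frac1n\sum_i\|x_i\|^2=\|\hat x\|^2+|\bb x^\perp|^2 .
\]
A single matrix is identified with the stack of its $n$ copies, and maps act on stacks agent by agent. The letter $C$ and the symbol $\lesssim$ denote constants that depend only on the number $\sigma$ in Assumption~\ref{mix}.

\section{Preliminaries}

\subsection{Compact Submanifold}
Let $U(\gamma)=\{x:\dist(x,\M)\le\gamma\}$, and let $\PM(x)$ be a nearest point of $\M$ to $x$, with ties broken by any fixed rule. A compact smooth submanifold is $\Gamma$-proximally smooth for some $\Gamma>0$~\cite{clarke,deng}. That is, the nearest point is unique when $\dist(x,\M)<\Gamma$, and
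\begin{equation}
\langle v,y-x\rangle\le\frac{\|v\|}{2\Gamma}\|y-x\|^2\qquad(x,y\in\M,\ v\in N_x\M).
\label{normal}
\end{equation}
On the open tube $\dist(x,\M)<\Gamma$, the map $\PM$ is smooth and
\begin{equation}
D\PM(x)=(I-S_x)^{-1}\PM_{T_{\PM(x)}\M},
\label{DP}
\end{equation}
where $S_x$ is the symmetric shape operator at $\PM(x)$ in the normal direction $x-\PM(x)$, and the last factor is the tangent projection~\cite{leob}. By (\ref{normal}), $\|S_x\|\le\frac12$ and $\|D\PM(x)\|\le2$ on $U(\Gamma/2)$. Put $Q=\max_{U(\Gamma/2)}\|D^2\PM\|$.

\begin{lemma}\label{proj}
For every $x\in\mathbb{R}^{d\times r}$,
\begin{align}
\|\PM(x)-\PM(w)\|&\le4\|x-w\|, && w\in U(\Gamma/2),\label{P1}\\
\|\PM(x)-\PM(w)-D\PM(w)[x-w]\|&\le(Q+24/\Gamma)\|x-w\|^2, && w\in U(\Gamma/4).\label{P2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

\subsection{Consensus Problem}
The induced mean $\bar x=\PM(\hat x)$ minimizes $|\bb x-y|$ over $y\in\M$.

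\begin{definition}[\cite{chen21}]
A stack $\bb x\in\M^n$ is $\epsilon$-stationary if $|\bb x-\bar x|^2\le\epsilon$ and $\|\grad f(\bar x)\|^2\le\epsilon$.
\end{definition}

One communication round computes $(\W\bb x)_i=\sum_jW_{ij}x_j$. The matrix may change from round to round, and $\W^t$ denotes $t$ successive rounds.

\begin{assumption}\label{mix}
There is $\sigma\in(0,1)$ such that the matrix of every round satisfies $W\bb 1=W^\top\bb 1=\bb 1$ and $\|W-\frac1n\bb 1\bb 1^\top\|_2\le\sigma$.
\end{assumption}

Thus $\W$ preserves means, and $|(\W\bb x)^\perp|\le\sigma|\bb x^\perp|$. This covers the fixed symmetric matrix of~\cite{rmt}, whose second singular value we denote by $\sigma_2$.

\subsection{Lipschitz Condition}

\begin{assumption}\label{lip}
Each $f_i$ is continuously differentiable near $\M$. For $x,y\in\M$, we have $\|\nabla f_i(x)\|\le L_f$ and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
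\end{assumption}

We work with $F_i=f_i\circ\PM$ and $F=f\circ\PM$, in the spirit of constraint dissolving~\cite{xiao}. Fix a positive number
\begin{equation}
\ell\ge4L+(Q+2/\Gamma)L_f .
\label{ell}
\end{equation}
By the chain rule, $\nabla F_i$ is $\ell$-Lipschitz on every segment in $U(\Gamma/2)$. For $x\in U(\Gamma/2)$, Eq.~(\ref{DP}) gives
\begin{equation}
\nabla F_i(x)=D\PM(x)[\grad f_i(\PM(x))],\qquad \|\nabla F_i(x)\|\le2L_f\le\ell\Gamma,\qquad \|\grad f(\PM(x))\|\le\tfrac32\|\nabla F(x)\| .
\label{pull}
\end{equation}
In particular, $\nabla F=\grad f$ on $\M$.

\begin{assumption}[Smoothness of order $2+\nu$]\label{high}
Either $\nu=0$ and $\rho=\ell$, or $\nu\in(0,2]$, $\rho>0$, and the following holds with $p=1+\lceil\nu\rceil$. Each $F_i$ is $C^p$, and
$\|\nabla^pF_i(x)-\nabla^pF_i(y)\|\le\rho\|x-y\|^{2+\nu-p}$ whenever the segment $[x,y]$ lies in $U(\Gamma/2)$.
\end{assumption}

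For $\nu=0$, this adds nothing to Assumption~\ref{lip}. By compactness, it holds with $\nu=1$ (respectively $\nu=2$) if the $f_i$ have Lipschitz second (respectively third) derivatives near $\M$.

\section{An Accelerated Momentum Algorithm over a Compact Submanifold}

Let $V_i(x)=\nabla F_i(x)$ on $U(\Gamma/2)$ and $V_i(x)=0$ elsewhere, and write $\bb V(\bb x)=(V_i(x_i))_i$. By (\ref{pull}), evaluating $V_i$ costs one Riemannian gradient at a feasible point and one application of $D\PM$. On a sphere the latter is a rescaling. On the Stiefel manifold it is obtained from the SVD that computes $\PM$.

\subsection{Higher-Order Tracking}
The algorithm runs in epochs of $T$ iterations. Given a length $B>0$, set
\[
a=B/T^3,\qquad \tau_k=T+1-k,\qquad R_k=a(\tau_k^3-\tau_{k+1}^3).
\]
Then $R_k\le3a\tau_k^2$, $R_{k-1}-R_k=6a\tau_k$, and $\sum_{j=k}^TR_j=a\tau_k^3$. Let $\Pi_R$ be the projection onto the ball of radius $R$ about zero. For $k=1,\dots,T$, the agents compute
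\begin{equation}
\begin{aligned}
\bb h_k&=\bb s_{k-1}+\bb p_{k-1}+\bb q_{k-1}, &
\bb m_k&=\Pi_{R_k}(\W\bb m_{k-1}-\alpha\bb h_k), &
\bb y_k&=\W\bb y_{k-1}+\bb m_k,\\
\bb u_k&=\W\bb u_{k-1}+\tfrac12(\bb y_{k-1}+\bb y_k), &
\bb x_k&=\bb u_k-\bb u_{k-1}, &
\bb g_k&=\bb V(\bb x_k),\\
\bb q_k&=\bb g_k-2\bb g_{k-1}+\bb g_{k-2}, &
\bb p_k&=\W\bb p_{k-1}+\bb q_k, &
\bb s_k&=\W\bb s_{k-1}+\bb p_k .
\end{aligned}
\label{iter}
\end{equation}
The five mixed variables all belong to iteration $k-1$, so they are sent in a single round.

The motivation is as follows. A long memory makes the momentum $\bb m_k$ large, and the error of ordinary tracking is proportional to $\bb m_k$. In (\ref{iter}), the trackers are driven by \emph{second} differences of gradients, so their error is governed by the \emph{change} of momentum. Moreover, the agents mix the running sum $\bb u_k$ of the query points. The disagreement of the query points is then a time difference, which can be summed by parts.

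Trackers driven by higher differences are due to Zhu and Mart\'inez~\cite{zhu}. The view of clipped momentum as an online learner is due to Cutkosky, Mehta and Orabona~\cite{o2nc}. Midpoint gradients with extrapolated predictions were used in that framework in~\cite{double}.

\subsection{Algorithm HMTracking}
For $\nu\le1$, an epoch reports an average of its query points. For $\nu>1$, the error of averaging is too large for our analysis. The epoch then reports its last query point and ends with a random step along a chord of its trajectory. Define
\[
\mu_j=T^3(\tau_{j+1}^{-3}-\tau_j^{-3})\quad(j<T),\qquad\mu_T=0,\qquad\kappa_j=\sqrt{1+T\mu_j}.
\]
Using a shared seed, and independently in each epoch, the agents draw
\begin{equation}
j\ \text{uniform on }\{1,\dots,T\},\qquad \xi=1\pm\kappa_j\ \text{ with probability }\tfrac12(1\mp\kappa_j^{-1}).
\label{draw}
\end{equation}
We have $\E[\xi\mid j]=0$, $\xi^2=2\xi+T\mu_j$, and $\tau_{j+1}\ge\tau_j/2$ for $j<T$. Hence
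\begin{equation}
\E[\xi^2\mid j]=T\mu_j,\qquad \E[\xi^3\mid j]=2T\mu_j,\qquad \mu_j\le24T^3/\tau_j^4,\qquad|\xi|\le6(T/\tau_j)^2 .
\label{moments}
\end{equation}
The idea of exploiting third-order smoothness by asymmetric steps along a chord comes from~\cite{cupg}, where the step is selected by comparing function values. The draw (\ref{draw}) needs no comparison, so the agents never have to agree on the outcome of a test. Algorithm~\ref{alg} gives the full method.

\begin{algorithm}[ht]
\caption{Higher-Order Momentum Tracking (HMTracking)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bb x^{\rm in}\in\M^n$, step-size $\alpha$, length $B$, integers $T,N,t_0,t_1$.
\STATE $\bb x_0=\PM(\W^{t_0}\bb x^{\rm in})$, \ $\bb g_0=\bb V(\bb x_0)$, \ $\bb s_0=\W^{t_0}\bb g_0$
\FOR{$l=1,\dots,N$}
\STATE $\bb y_0=\bb x_0$, \ $\bb g_{-1}=\bb g_0$, \ $\bb m_0=\bb u_0=\bb p_0=\bb q_0=0$
\STATE Run (\ref{iter}) for $k=1,\dots,T$
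\STATE If $\nu\le1$: \ $\bb o=\frac1B\sum_{k=1}^TR_k\bb x_k$, \ $\bb z=\bb y_T$
\STATE If $\nu>1$: \ $\bb o=\bb x_T$, \ $\bb z=\bb y_T+\xi(\bb x_j-\bb y_T)$, with $(j,\xi)$ from (\ref{draw})
\STATE Output $\bb x^{(l)}=\PM(\W^{t_1}\bb o)$
\STATE $\bb x_0^+=\PM(\W^{t_1}\bb z)$, \ $\bb g_0^+=\bb V(\bb x_0^+)$, \ $\bb s_0^+=\W^{t_1}(\bb s_0+\bb g_0^+-\bb g_0)$
\STATE $(\bb x_0,\bb g_0,\bb s_0)\leftarrow(\bb x_0^+,\bb g_0^+,\bb s_0^+)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of HMTracking}

Throughout this section, Assumptions~\ref{mix}--\ref{high} hold and
\begin{equation}
B\le\Gamma/32,\qquad\rho B^\nu T^2\le\ell .
\label{cond}
\end{equation}

\subsection{Technical Lemmas}
In the first lemma, the point $x$ is arbitrary. We therefore need to keep only the network \emph{mean} near $\M$, which is why $n$ does not enter our constants.

\begin{lemma}\label{taylor}
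There are linear maps $J_i(w)$ with $\|J_i(w)\|\le\ell$ such that, for $w,w'\in U(\Gamma/4)$ and all $x$,
\begin{align}
\|V_i(x)-V_i(w)\|&\le8\ell\|x-w\|,\label{V1}\\
\|J_i(w')-J_i(w)\|&\lesssim\ell\,(T^{-2}+\|w'-w\|/B),\label{V2}\\
\|V_i(x)-V_i(w)-J_i(w)(x-w)\|&\lesssim\ell\,(T^{-2}+\|x-w\|/B)\,\|x-w\| .\label{V3}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

We use these bounds together with the following consequence of $\tau_k\le T$, valid for $1\le k\le T$:
\begin{equation}
0\le s,s'\lesssim a\tau_k^2\quad\Longrightarrow\quad(T^{-2}+s/B)\,s'\lesssim a\tau_k .
\label{small}
\end{equation}
Call an epoch \emph{regular} if it starts with
\begin{equation}
\bb x_0\in\M^n,\qquad|\bb x_0^\perp|\le a,\qquad\hat s_0=\hat g_0,\qquad|\bb s_0^\perp|\le\ell a .
\label{regular}
\end{equation}
Lemmas~\ref{basic}--\ref{restart} concern one regular epoch. We set $\bb x_{-1}=\bb x_0$ and $\bb m_{-1}=\bb h_0=0$.

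\begin{lemma}\label{basic}
(i) For $1\le k\le T$,
\[
\hat y_k=\hat y_{k-1}+\hat m_k,\qquad\hat x_k=\tfrac12(\hat y_{k-1}+\hat y_k),\qquad\hat g_k-\hat h_k=\hat q_k-\hat q_{k-1}.
\]
(ii) For $0\le k\le T$, we have $|\bb m_k|,|\bb y_k^\perp|,|\bb u_k^\perp|,|\bb x_k^\perp|\lesssim a\tau_k^2$. Also $|\bb o^\perp|,|\bb z^\perp|\lesssim aT^2$.\\
(iii) The points $\hat x_k,\hat y_k,\hat o,\hat z$ lie in the ball of radius $7B$ about $\hat x_0$. This ball lies in $U(8B)\subset U(\Gamma/4)$.
\end{lemma}
\begin{proof}
Mixing preserves means, so $\hat p_k=\hat g_k-\hat g_{k-1}$ and $\hat s_k=\hat g_k$ by induction. Taking means in (\ref{iter}) now gives (i).

Clipping gives $|\bb m_k|\le R_k$. For $k\ge1$,
\begin{equation}
|\bb y_k^\perp|\le\sigma|\bb y_{k-1}^\perp|+|\bb m_k^\perp|,\qquad
|\bb u_k^\perp|\le\sigma|\bb u_{k-1}^\perp|+|\bb y_{k-1}^\perp|+|\bb y_k^\perp|,\qquad
\bb x_k^\perp=\bb u_k^\perp-\bb u_{k-1}^\perp .
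\label{rec}
\end{equation}
Unrolling, with $\tau_j\le(1+k-j)\tau_k$ for $j\le k$, gives the first part of (ii). The second part follows from the bound on $\xi$ in (\ref{moments}).

The polygon through $\hat y_0,\dots,\hat y_T$ has length at most $B$ and contains every $\hat x_k$. Moreover,
\begin{equation}
\|\hat x_j-\hat y_T\|\le a\tau_j^3,\qquad|\xi|\,\|\hat x_j-\hat y_T\|\le6B .
\label{chord}
\end{equation}
Since $\dist(\hat x_0,\M)\le|\bb x_0^\perp|\le B$, we obtain (iii).
\end{proof}

From now on, the weights $\omega_1,\dots,\omega_T$ are either $\omega_k=1$ or $\omega_k=(T/\tau_k)^3$, and $\omega_0=1$. In both cases,
\begin{equation}
\sum_{k=1}^T\omega_k\tau_k^3\le T^4,\qquad0\le\omega_{k+1}-\omega_k\le\frac{24\,\omega_k}{\tau_k}\ \ (k<T),\qquad\omega_k\le(1+k-j)^3\omega_j\ \ (j\le k).
\label{weights}
\end{equation}
For a sequence of numbers, matrices or stacks, let $\wn{z}^2=\sum_{k=0}^T\omega_k|z_k|^2$. Then $\wn{a\tau}\lesssim aT^2$, and delaying a sequence by one or two steps increases its norm by at most a constant factor. For nonnegative sequences,
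\begin{equation}
z_k\le\sigma z_{k-1}+b_k\ \ (1\le k\le T)\quad\Longrightarrow\quad\wn{z}\lesssim z_0+\wn{b}.
\label{filter}
\end{equation}
Indeed, after replacing $b_0$ by $z_0$, we have $\sqrt{\omega_k}z_k\le\sum_{j\le k}\sigma^{k-j}(1+k-j)^{3/2}\sqrt{\omega_j}\,b_j$, and Young's convolution inequality applies. Finally, put
\[
G_k=\nabla F(\hat x_k),\qquad\delta_k=\big(\|\hat m_k-\hat m_{k-1}\|^2+|\bb m_k^\perp|^2\big)^{1/2},\qquad Y=\wn{\delta}+aT^2 .
\]
The next lemma shows that the error of the predicted gradient is a time difference, up to a small remainder.

\begin{lemma}\label{track}
There are matrices $e_0=0,e_1,\dots,e_T$ such that, with constants independent of $\alpha$,
\[
\|G_k-\hat h_k-(e_k-e_{k-1})\|\lesssim\ell a\tau_k\quad(1\le k\le T),\qquad\wn{e}+\wn{\bb h^\perp}\lesssim\ell Y .
\]
\end{lemma}
\begin{proof}
By (\ref{regular}), (\ref{rec}) and (\ref{filter}), we have $\wn{\bb y^\perp},\wn{\bb u^\perp},\wn{\bb x^\perp}\lesssim Y$.

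To bound $\bb q_k$, replace the three query points by their means using (\ref{V1}). Then expand about $\hat x_{k-1}$ using (\ref{V3}) and (\ref{small}). Since $\hat x_k-2\hat x_{k-1}+\hat x_{k-2}=\frac12(\hat m_k-\hat m_{k-2})$, we get
\[
|\bb q_k|\lesssim\ell\big(|\bb x_k^\perp|+|\bb x_{k-1}^\perp|+|\bb x_{k-2}^\perp|+\delta_k+\delta_{k-1}+a\tau_k\big).
\]
Hence $\wn{\bb q}\lesssim\ell Y$. Applying (\ref{filter}) to $\bb p^\perp$ and then to $\bb s^\perp$ gives $\wn{\bb h^\perp}\lesssim\ell Y$.

Let $\zeta_k=\frac1n\sum_iJ_i(\hat x_k)u_{i,k}^\perp$, so that $\zeta_0=0$ and $\wn{\zeta}\lesssim\ell Y$. Because $\bb x_k^\perp=\bb u_k^\perp-\bb u_{k-1}^\perp$,
\[
\hat g_k-G_k-(\zeta_k-\zeta_{k-1})=\frac1n\sum_i\big[V_i(x_{i,k})-V_i(\hat x_k)-J_i(\hat x_k)x_{i,k}^\perp\big]-\frac1n\sum_i\big[J_i(\hat x_k)-J_i(\hat x_{k-1})\big]u_{i,k-1}^\perp .
\]
By (\ref{V2}) and (\ref{V3}), the right side has norm at most
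\[
C\ell\,(T^{-2}+|\bb x_k^\perp|/B)\,|\bb x_k^\perp|+C\ell\,(T^{-2}+\|\hat x_k-\hat x_{k-1}\|/B)\,|\bb u_{k-1}^\perp|\lesssim\ell a\tau_k ,
\]
where we used Lemma~\ref{basic}(ii) and (\ref{small}). By Lemma~\ref{basic}(i), the claim holds with $e_k=\hat q_k-\zeta_k$.
\end{proof}

We can now compare the momentum with any slowly varying sequence of steps. The sequence may depend on the whole trajectory.

\begin{lemma}\label{regret}
Let $\alpha=c/\ell$, where $c>0$ is a sufficiently small constant depending only on $\sigma$. Suppose that $\|c_k\|\le R_k$ for $1\le k\le T$ and $\|c_k-c_{k-1}\|\le24a\tau_k$ for $2\le k\le T$. Then
\begin{equation}
\sum_{k=1}^T\omega_k\big(F(\hat y_k)-F(\hat y_{k-1})-\langle G_k,c_k\rangle\big)\le C\ell B^2/T^2 .
\label{reg}
\end{equation}
\end{lemma}
\begin{proof}
Put $c_0=c_1$, $v_k=\hat m_k-c_k$ and $\Theta_k=\|v_k\|^2+\sigma^2|\bb m_k^\perp|^2$. Then $\|v_k\|\lesssim a\tau_k^2$ and $\Theta_k\lesssim a^2\tau_k^4$. The optimality condition of $\Pi_{R_k}$, tested at $c_k$ and averaged over the agents, reads
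\[
\frac{2\alpha}n\sum_i\langle h_{i,k},m_{i,k}-c_k\rangle\le|\W\bb m_{k-1}-c_k|^2-|\bb m_k-c_k|^2-|\bb m_k-\W\bb m_{k-1}|^2 .
\]
Split each term into its mean and disagreement parts, and use $\|\hat m_{k-1}-c_k\|^2\le\|v_{k-1}\|^2+Ca^2\tau_k^3$. This gives
\[
2\alpha\langle\hat h_k,v_k\rangle\le\Theta_{k-1}-\Theta_k-(1-\sigma^2)\delta_k^2+Ca^2\tau_k^3+2\alpha|\bb h_k^\perp|\delta_k .
\]
By (\ref{weights}), $\sum_{k=1}^T\omega_k(\Theta_{k-1}-\Theta_k)\le\Theta_0+\sum_{k=1}^{T-1}(\omega_{k+1}-\omega_k)\Theta_k\lesssim a^2T^4$. Lemma~\ref{track} therefore yields
\begin{equation}
2\alpha\sum_{k=1}^T\omega_k\langle\hat h_k,v_k\rangle\le Ca^2T^4-(1-\sigma^2)\wn{\delta}^2+C\alpha\ell Y^2 .
\label{r1}
\end{equation}

Next we replace $\hat h_k$ by $G_k$. Set $v_{T+1}=0$, $\delta_{T+1}=0$ and $\omega_{T+1}=\omega_T$. For $1\le k\le T$,
\[
\|\omega_kv_k-\omega_{k+1}v_{k+1}\|\le\omega_k\|v_k-v_{k+1}\|+(\omega_{k+1}-\omega_k)\|v_{k+1}\|\lesssim\omega_k(\delta_{k+1}+a\tau_k),
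\]
where the case $k=T$ uses $\|v_T\|\le2a$. Summation by parts, the Cauchy--Schwarz inequality and $\omega_k\le\omega_{k+1}$ give
\[
\sum_{k=1}^T\omega_k\langle e_k-e_{k-1},v_k\rangle=\sum_{k=1}^T\langle e_k,\omega_kv_k-\omega_{k+1}v_{k+1}\rangle\le C\wn{e}Y\le C\ell Y^2 .
\]
The remainder in Lemma~\ref{track} contributes at most $C\ell a^2\sum_k\omega_k\tau_k^3\le C\ell Y^2$. Thus (\ref{r1}) also holds with $G_k$ in place of $\hat h_k$.

No constant so far depends on $\alpha$, and $Y^2\le2\wn{\delta}^2+2a^2T^4$. Choosing $c$ with $2Cc\le1-\sigma^2$ absorbs the term $\wn{\delta}^2$ and leaves
\[
\sum_{k=1}^T\omega_k\langle G_k,\hat m_k-c_k\rangle\le C\ell a^2T^4 .
\]
Finally, with $J=\frac1n\sum_iJ_i(\hat x_k)$, Eqs.~(\ref{V3}) and (\ref{small}) give
\[
F(\hat y_k)-F(\hat y_{k-1})-\langle G_k,\hat m_k\rangle=\int_{-1/2}^{1/2}\langle\nabla F(\hat x_k+s\hat m_k)-G_k-sJ\hat m_k,\hat m_k\rangle\,ds\le C\ell a^2\tau_k^3 .
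\]
Summing with the weights $\omega_k$ proves (\ref{reg}), since $a^2T^4=B^2/T^2$.
\end{proof}

\subsection{Convergence Rate}
Two choices of $(\omega_k,c_k)$ in Lemma~\ref{regret} lead to the same descent inequality. Below, $\E_l$ averages over the draw of the current epoch only. It is void when $\nu\le1$.

\begin{lemma}\label{descent}
With $\alpha$ as in Lemma~\ref{regret},
\[
\E_l\,F(\hat z)\le F(\hat x_0)-B\|\nabla F(\hat o)\|+C\ell B^2/T^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

\begin{lemma}\label{restart}
Let $\sigma^{t_1}T^3\le c$, where $c>0$ is a sufficiently small constant depending only on $\sigma$. Then, for every draw, the next epoch is regular and
\[
F(\hat x_0^+)\le F(\hat z)+C\ell a^2,\qquad|\bb x^{(l)}-\bar x^{(l)}|\le a,\qquad\|\grad f(\bar x^{(l)})\|\le\tfrac32\|\nabla F(\hat o)\|+16\ell a .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app2}.
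\end{proof}

Fix $c=c(\sigma)\in(0,1)$ small enough for Lemmas~\ref{regret} and~\ref{restart}. The condition on the initial point in our main theorem is the one used in~\cite{rmt}.

\begin{theorem}\label{main}
Let Assumptions~\ref{mix}--\ref{high} hold, let $\hat x^{\rm in}\in U(\Gamma/2)$, and let $\Delta>0$ satisfy $\Delta\ge f(\bar x^{\rm in})-f^*$. For integers $T,N\ge1$, set
\[
K=NT,\qquad\alpha=c/\ell,\qquad B=T\sqrt{\Delta/(\ell N)},
\]
and suppose that (\ref{cond}) holds. Let $t_0,t_1$ be the least nonnegative integers with
\[
\sigma^{t_0}(4\operatorname{diam}\M+\Gamma)\le\min\{a,\Delta/(\ell\Gamma)\},\qquad\sigma^{t_1}T^3\le c .
\]
Then the outputs of Algorithm~\ref{alg} and the quantity $\mathcal{G}=\frac1N\sum_{l=1}^N\|\grad f(\bar x^{(l)})\|$ satisfy
\begin{equation}
(\E\,\mathcal{G})^2\le\frac{C\ell\Delta}{TK},\qquad\max_{l}\ \frac1n\sum_{i=1}^n\|x_i^{(l)}-\bar x^{(l)}\|^2\le\frac{\Delta}{\ell\,T^3K}.
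\label{rate}
\end{equation}
For $\nu\le1$, the algorithm is deterministic. If $\Delta\ge\max_\M f-f^*$, the first bound also holds for $\E[\mathcal{G}^2]$. Each agent evaluates at most $2K+1$ gradients and takes part in at most $CK+2t_0$ communication rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

For fixed problem data, $t_0=\mathcal{O}(\log K)$. Since $B^2=T^3\Delta/(\ell K)$, condition (\ref{cond}) allows $T\asymp K^{\nu/(4+3\nu)}$ for large $K$. Taking $\Delta\ge\max_\M f-f^*$, we obtain
\[
\E\min_l\|\grad f(\bar x^{(l)})\|^2=\mathcal{O}\Big(K^{-\frac{4+4\nu}{4+3\nu}}\Big),\qquad\max_l|\bb x^{(l)}-\bar x^{(l)}|^2=\mathcal{O}\Big(K^{-\frac{4+6\nu}{4+3\nu}}\Big).
\]
To display the dependence on all parameters, define
\[
\mathcal{K}(\epsilon)=\Delta\,\ell^{1/2}\rho^{\frac1{2+2\nu}}\,\epsilon^{-\frac{4+3\nu}{4+4\nu}} .
\]

\begin{corollary}\label{cor}
Let the problem, $\bb x^{\rm in}$ and $\Delta$ be as in Theorem~\ref{main}, and let $\epsilon$ be sufficiently small. For suitable $T$ and $N$, some output satisfies $\|\grad f(\bar x^{(l)})\|^2\le\epsilon$ and $|\bb x^{(l)}-\bar x^{(l)}|^2\le\epsilon/\ell^2$, so it is $\epsilon$-stationary when $\ell\ge1$. This holds surely for $\nu\le1$, and with probability at least $3/4$ for $\nu>1$.
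\begin{enumerate}
\item The run takes at most $C\mathcal{K}(\epsilon)$ gradients per agent and $C\mathcal{K}(\epsilon)$ communication rounds.
\item For a fixed symmetric $W$, Chebyshev mixing gives $\mathcal{O}(\mathcal{K}(\epsilon))$ gradients per agent and $\mathcal{O}(\mathcal{K}(\epsilon)/\sqrt{1-\sigma_2})$ communication rounds, with absolute constants.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

\section{Lower Bound}

We use the network form of the zero-respecting model of~\cite{carmonlb}. All agents start from one point of $\M$. Each agent has a set of \emph{active} coordinates, initially the support of that point, and may use only points supported on this set. In a gradient round, each agent evaluates $\nabla f_i$ at one such point of $\M$ and activates the support of the answer. In a communication round, it activates all coordinates that are active at its neighbors. Randomization and messages of any size are allowed. On a sphere centered at the origin, RMTracking and HMTracking belong to this class, if $\PM(0)$ is taken to be the starting point.

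\begin{theorem}\label{lower}
Let $\nu\in[0,2]$ and $\ell,\rho,\Delta>0$, with $\rho=\ell$ if $\nu=0$. Let the network be a path on $n$ agents, where $3$ divides $n$. For every sufficiently small $\epsilon$, there are a sphere $\M$, functions $f_i$ satisfying Assumptions~\ref{lip} and~\ref{high} and (\ref{ell}), and a starting point with $f(x^{\rm in})-f^*\le\Delta$, with the following property. Every zero-respecting algorithm needs $\Omega(\mathcal{K}(\epsilon))$ gradient rounds and $\Omega(n\mathcal{K}(\epsilon))$ communication rounds before the union of the active sets supports a point $x\in\M$ with $\|\grad f(x)\|^2\le\epsilon$. The implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app4}.
\end{proof}

With weight $1/3$ on each edge of the path, $1-\sigma_2=\frac23(1-\cos\frac\pi n)\asymp n^{-2}$. The radius of the hard sphere is at least $1$ and at most polynomial in $1/\epsilon$, so $t_0$ remains logarithmic. Hence both bounds in Corollary~\ref{cor}(2) are optimal in $\epsilon,\Delta,\ell,\rho$ and $1-\sigma_2$ within this class. The dimension of the sphere grows as $\epsilon\to0$, so the theorem does not exclude faster rates whose constants depend on the dimension or the diameter of $\M$.

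\section{Conclusion}
We have shown that momentum improves the order of convergence of decentralized optimization on compact submanifolds. The rate $1/K$ becomes $K^{-8/7}$ for Lipschitz Hessians and $K^{-6/5}$ for Lipschitz third derivatives, and these dimension-free rates are optimal for zero-respecting algorithms. HMTracking uses the derivative of the projection, needs the smoothness constants, and requires a shared seed when $\nu>1$. Removing these requirements and evaluating the method numerically are left open.

\appendix
\subsection{Proofs for Lemmas~\ref{proj} and~\ref{taylor}}\label{app1}

\begin{proof}[Proof of Lemma~\ref{proj}]
Let $v=\PM(x)-\PM(w)$. Expanding $\|x-\PM(x)\|^2\le\|x-\PM(w)\|^2$ and using (\ref{normal}) gives
\[
\|v\|^2\le2\langle x-w,v\rangle+2\langle w-\PM(w),v\rangle\le2\|x-w\|\|v\|+\tfrac12\|v\|^2 ,
\]
which proves (\ref{P1}). If $\|x-w\|\le\Gamma/4$, then (\ref{P2}) is Taylor's theorem. Otherwise, its left side is at most $6\|x-w\|\le24\|x-w\|^2/\Gamma$.
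\end{proof}

\begin{proof}[Proof of Lemma~\ref{taylor}]
If $\|x-w\|\le\Gamma/4$, the segment $[w,x]$ lies in $U(\Gamma/2)$, and (\ref{V1}) follows. Otherwise, the left side of (\ref{V1}) is at most $2\ell\Gamma\le8\ell\|x-w\|$.

For $\nu=0$, condition (\ref{cond}) forces $T=1$, and $J_i=0$ works. For $\nu>0$, take $J_i=\nabla^2F_i$. At distances greater than $B$, both (\ref{V2}) and (\ref{V3}) follow from (\ref{V1}) and $\|J_i\|\le\ell$. It remains to show that
\begin{equation}
\|\nabla^2F_i(w+v)-\nabla^2F_i(w)\|\le\ell\,(T^{-2}+3\|v\|/B)\qquad(\|v\|\le B),
\label{hess}
\end{equation}
because this gives (\ref{V2}) directly and (\ref{V3}) by integration. For $\nu\le1$, the left side is at most $\rho B^\nu\le\ell T^{-2}$. For $\nu>1$, Taylor's theorem gives
\[
\|\nabla^2F_i(w+v)-\nabla^2F_i(w)-\nabla^3F_i(w)[v]\|\le\rho B^\nu\le\ell T^{-2}.
\]
Taking $\|v\|=B$ shows that $\|\nabla^3F_i(w)\|\le3\ell/B$, and (\ref{hess}) follows.
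\end{proof}

\subsection{Proofs for Lemmas~\ref{descent} and~\ref{restart}}\label{app2}

\begin{proof}[Proof of Lemma~\ref{descent}]
We use the convention $0/\|0\|=0$. All segments below lie in the ball of Lemma~\ref{basic}(iii).

\emph{Case $\nu\le1$.} Let $G=\frac1B\sum_kR_kG_k$. Lemma~\ref{regret} with $\omega_k=1$ and $c_k=-R_kG/\|G\|$ gives
\[
F(\hat y_T)\le F(\hat x_0)-B\|G\|+C\ell B^2/T^2 .
\]
We have $\|\hat x_k-\hat o\|\le B$ and $\sum_kR_k(\hat x_k-\hat o)=0$. Expanding $\nabla F$ about $\hat o$ therefore gives $\|G-\nabla F(\hat o)\|\le\rho B^{1+\nu}\le\ell B/T^2$. For $\nu=0$, this is just the Lipschitz bound. The claim follows.

\emph{Case $\nu>1$.} We compare every iterate with the last one, as in the convex analyses of~\cite{kim,zamani}. Take $\omega_k=(T/\tau_k)^3$ and $c_k=R_kw_k$, where
\[
w_k=\frac{\hat y_T-\hat y_k}{a\tau_{k+1}^3}\quad(k<T),\qquad w_T=-\frac{G_T}{\|G_T\|}.
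\]
Then $\|w_k\|\le1$. For $2\le k<T$, we have $w_{k-1}-w_k=(\hat m_k-R_kw_k)/(a\tau_k^3)$, which has norm at most $6/\tau_k$. Hence
\[
\|c_k-c_{k-1}\|\le(R_{k-1}-R_k)+6R_k/\tau_k\le24a\tau_k .
\]
Also $\|c_T-c_{T-1}\|\le8a$ if $T\ge2$. Thus Lemma~\ref{regret} applies.

For $1\le k<T$, we have $\omega_{k+1}-\omega_k=\mu_k$ and $\omega_kc_k=\mu_k(\hat y_T-\hat y_k)$. Moreover, $\omega_T\langle G_T,c_T\rangle=-B\|G_T\|$. Summation by parts turns (\ref{reg}) into
\[
F(\hat y_T)+\sum_{k=1}^{T-1}\mu_k\big[F(\hat y_T)-F(\hat y_k)-\langle G_k,\hat y_T-\hat y_k\rangle\big]\le F(\hat x_0)-B\|G_T\|+C\ell B^2/T^2 .
\]
Let $\mathcal{D}_k=F(\hat y_T)-F(\hat x_k)-\langle G_k,\hat y_T-\hat x_k\rangle$. Since $\|\hat y_k-\hat x_k\|\le R_k/2$, the bracket differs from $\mathcal{D}_k$ by at most $\ell R_k^2/8$. By (\ref{moments}), $\sum_k\mu_kR_k^2\lesssim a^2T^4$. Therefore
\begin{equation}
F(\hat y_T)+\sum_{k=1}^{T}\mu_k\mathcal{D}_k\le F(\hat x_0)-B\|G_T\|+C\ell B^2/T^2 .
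\label{breg}
\end{equation}

The numbers $\mathcal{D}_k$ may be negative. We show that the random step attains the left side of (\ref{breg}) in expectation, up to a small error. Fix $j$, and put $b=\|\hat x_j-\hat y_T\|$ and $\phi(s)=F(\hat y_T+s(\hat x_j-\hat y_T))$. Let $\pi(s)=\sum_{m=0}^3\pi_ms^m$ be the cubic Taylor polynomial of $\phi$ at zero. Assumption~\ref{high} gives $|\phi(s)-\pi(s)|\le\rho(|s|b)^{2+\nu}$ for $s\in\{1,\xi\}$, and $|\phi'(1)-\pi'(1)|\le\rho b^{2+\nu}$. By (\ref{moments}),
\[
\E[\pi(\xi)\mid j]=\pi_0+T\mu_j(\pi_2+2\pi_3)=\pi(0)+T\mu_j\big(\pi(0)-\pi(1)+\pi'(1)\big).
\]
Since $\mathcal{D}_j=\phi(0)-\phi(1)+\phi'(1)$, Eq.~(\ref{chord}) yields
\[
\E[F(\hat z)\mid j]\le F(\hat y_T)+T\mu_j\mathcal{D}_j+2T\mu_j\rho b^{2+\nu}+\rho(6B)^{2+\nu}.
\]
We have $b\le B$ and $T\mu_jb^2\le24B^2$. So the last two terms are at most $C\rho B^{2+\nu}\le C\ell B^2/T^2$. Averaging over $j$ and applying (\ref{breg}) proves the claim, because $G_T=\nabla F(\hat o)$.
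\end{proof}

\begin{proof}[Proof of Lemma~\ref{restart}]
By Lemma~\ref{basic}(ii), the disagreements of $\W^{t_1}\bb z$ and $\W^{t_1}\bb o$ are at most $a/4$ when $c$ is small. Then (\ref{P1}) gives
\begin{equation}
|\bb x_0^+-\PM(\hat z)|\le a,\qquad|\bb x^{(l)}-\PM(\hat o)|\le a .
\label{close}
\end{equation}
In particular, $|(\bb x_0^+)^\perp|\le a$. By Lemma~\ref{basic}(iii), $|\bb x_0^+-\bb x_0|\le a+8B+7B+a\le17B$. Using (\ref{V1}), we get $|(\bb s_0^+)^\perp|\le137\,\sigma^{t_1}\ell B\le\ell a$ for small $c$. Also $\hat s_0^+=\hat g_0^+$, so the next epoch is regular.

Apply (\ref{P2}) with $w=\hat z$ to each component of $\W^{t_1}\bb z$, and average. The linear terms cancel, so $\|\hat x_0^+-\PM(\hat z)\|\le(Q+24/\Gamma)a^2$. The ball of radius $a$ about $\PM(\hat z)$ contains $\hat x_0^+$, and $F$ is $2L_f$-Lipschitz on it. Since $F(\PM(\hat z))=F(\hat z)$, the first inequality follows from (\ref{ell}).

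The minimizing property of $\bar x^{(l)}$ and (\ref{close}) give $|\bb x^{(l)}-\bar x^{(l)}|\le a$, and hence $\|\bar x^{(l)}-\PM(\hat o)\|\le2a$. The last inequality now follows from (\ref{V1}) and (\ref{pull}).
\end{proof}

\subsection{Proofs for Theorem~\ref{main} and Corollary~\ref{cor}}\label{app3}

\begin{proof}[Proof of Theorem~\ref{main}]
By (\ref{P1}), (\ref{pull}) and the choice of $t_0$, the first epoch starts with $|\bb x_0-\bar x^{\rm in}|\le\min\{a,\Delta/(\ell\Gamma)\}$ and $|\bb s_0^\perp|\le\sigma^{t_0}\ell\Gamma\le\ell a$. It is therefore regular, and $F(\hat x_0)\le f^*+2\Delta$. By Lemma~\ref{restart}, every epoch is regular, and every output has squared consensus error at most $a^2=\Delta/(\ell T^3K)$.

Let $F^{(l)}$ be the value of $F(\hat x_0)$ in epoch $l$, and let $\mathcal{G}_l=\|\grad f(\bar x^{(l)})\|$. Note that $\ell a^2\le\ell aB\le\ell B^2/T^2=\Delta/N$. Lemmas~\ref{descent} and~\ref{restart} give
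\begin{equation}
\tfrac23B\,\mathcal{G}_l\le F^{(l)}-\E_l\,F^{(l+1)}+C\Delta/N .
\label{tele}
\end{equation}
Since $F\ge f^*$, summing yields $\E\,\mathcal{G}\lesssim\Delta/(NB)=\sqrt{\ell\Delta/(TK)}$. This proves (\ref{rate}).

Suppose that $\Delta\ge\max_\M f-f^*$. Summing (\ref{tele}) from epoch $l$ onward shows that, given the earlier draws, $\sum_{l'\ge l}\mathcal{G}_{l'}$ has expectation at most $C\Delta/B$. The earlier draws determine $\mathcal{G}_l$. Hence
\[
N^2\,\E[\mathcal{G}^2]\le2\,\E\sum_l\mathcal{G}_l\sum_{l'\ge l}\mathcal{G}_{l'}\le2(C\Delta/B)^2 .
\]
Finally, each agent evaluates $K+N+1$ gradients. Mixing $\bb o$ and $\bb z$ together, the run uses $K+2Nt_1+2t_0$ rounds, and $t_1\lesssim1+\log T\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $C\ge1$ be the constant in (\ref{rate}), and put
\[
\eta=\frac{\sqrt\epsilon}{4\sqrt C},\qquad T=\Big\lfloor\Big(\frac{\ell^{1+\nu}}{\rho\eta^\nu}\Big)^{\frac1{2+2\nu}}\Big\rfloor,\qquad N=\Big\lceil\frac{\ell\Delta}{T^2\eta^2}\Big\rceil .
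\]
For small $\epsilon$, we have $T\ge1$ and $T^2\eta^2\le\ell\Delta$. Moreover, $B\le T^2\eta/\ell\le(\eta/\rho)^{1/(1+\nu)}$. This gives $\rho B^\nu T^2\le\ell$ and $a\le\eta/\ell$, and it gives $B\le\Gamma/32$ for small $\epsilon$. Theorem~\ref{main} yields $\E\,\mathcal{G}\le\sqrt\epsilon/4$, and Markov's inequality gives the stated accuracy. Also $K\le2\ell\Delta/(T\eta^2)\lesssim\mathcal{K}(\epsilon)$, while $t_0=\mathcal{O}(\log\frac1\epsilon)$ is of lower order. This proves part 1.

For part 2, we follow~\cite{scaman}; we may assume $\sigma_2>0$. Replace $W$ by $\mathsf{C}_t(W/\sigma_2)/\mathsf{C}_t(1/\sigma_2)$, where $\mathsf{C}_t$ is the Chebyshev polynomial of degree $t=\lceil(1-\sigma_2)^{-1/2}\rceil$. One application costs $t$ rounds. We have $|\mathsf{C}_t|\le1$ on $[-1,1]$ and $\mathsf{C}_t(1/\sigma_2)\ge1+t^2(1-\sigma_2)\ge2$. So the new matrix satisfies Assumption~\ref{mix} with $\sigma=\frac12$, and part 1 applies.
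\end{proof}

\subsection{Proof for Theorem~\ref{lower}}\label{app4}

\begin{proof}
We combine the block-chain architecture of Zhou~\cite{zhou}, the product gates of~\cite{carmonlb}, and the splitting of a chain between distant agents from~\cite{scaman}. We then place the instance on a sphere without creating accessible stationary points. All constants in this proof are absolute.

\emph{Step 1: a Euclidean chain.} Let $M,H\ge1$ be integers and $\theta=1/31$. Let $A=\mathsf{L}+M^{-2}I$, where $\mathsf{L}$ is the Laplacian of the path on $3M$ vertices. Let $e_-,e_+\in\mathbb{R}^{3M}$ be the normalized indicators of the first and the last $M$ coordinates. Fix smooth nondecreasing functions $\Psi,\Phi$ with bounded derivatives of each order, such that
\[
\Psi=0\text{ on }(-\infty,0],\qquad\Psi=1\text{ on }[\theta/2,\infty),\qquad0\le\Phi\le5,\qquad\Phi'\ge1\text{ on }[-2,2].
\]
For $u=(u_1,\dots,u_H)\in(\mathbb{R}^{3M})^H$, define
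\[
\varphi(u)=\frac12\sum_{j=1}^Hu_j^\top Au_j-M^{-2}\Sigma(u),\qquad\Sigma(u)=\sum_{j=1}^H\Psi(e_+^\top u_{j-1})\,\Phi(e_-^\top u_j),
\]
with the convention $e_+^\top u_0=1$. Then $\varphi(0)-\inf\varphi\le5H/M^2$. The terms of $\Sigma$ depend on mutually orthogonal directions. Hence $|\Sigma|\lesssim H$, $\|\nabla\Sigma\|\lesssim\sqrt H$, and $\|\nabla^q\Sigma\|\lesssim1$ for $q=2,3,4$. We claim that
\begin{equation}
e_+^\top u_H=0\quad\Longrightarrow\quad\|\nabla\varphi(u)\|>\theta/(2M^2).
\label{cert}
\end{equation}

Let $Z=M^{-2}A^{-1}$. Then $\|Z\|_2\le1$, and each column of $Z$ sums to one. Define $\vartheta\in(0,1/M]$ by $2\cosh\vartheta=2+M^{-2}$. The three-term recurrence shows that $Z_{pq}$ is proportional to $\cosh((p-\frac12)\vartheta)$ for $p\le q$, and to $\cosh((3M-p+\frac12)\vartheta)$ for $p\ge q$. So all entries of column $q$ lie between $Z_{qq}/\cosh3$ and $Z_{qq}$. They are therefore at least $1/(3M\cosh3)\ge\theta/M$, and $e_+^\top Ze_\pm\ge\theta$.

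Differentiating $\varphi$ gives
\[
u_j=Z\big(\lambda_je_-+\lambda_j'e_++M^2\nabla_{u_j}\varphi\big),\qquad\lambda_j=\Psi(e_+^\top u_{j-1})\Phi'(e_-^\top u_j)\ge0,\qquad\lambda_j'\ge0 .
\]
If $\|\nabla\varphi(u)\|\le\theta/(2M^2)$, it follows that
\[
e_+^\top u_j\ge\theta(\lambda_j+\lambda_j')-\theta/2,\qquad|e_-^\top u_j|\le\lambda_j+\lambda_j'+1 .
\]
Suppose that $e_+^\top u_{j-1}\ge\theta/2$. If $|e_-^\top u_j|\le2$, then $\lambda_j\ge1$. Otherwise, $\lambda_j+\lambda_j'>1$. In both cases $e_+^\top u_j\ge\theta/2$. Induction on $j$ proves (\ref{cert}).

\emph{Step 2: local functions on a sphere.} The Laplacian part of $\varphi$ is a sum of edge terms $\frac12(u_{j,p}-u_{j,p+1})^2$. The first $n/3$ agents own the edges with odd $p$, and the last $n/3$ agents own those with even $p$. Obtain $\varphi_i$ from $\varphi$ by tripling the edge terms that agent $i$ owns and deleting the others. The average of the $\varphi_i$ is $\varphi$.

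Fix a smooth odd function $\chi$ with $\chi=1$ on $[\frac12,\infty)$ and $\chi'>0$ on $(-\frac12,\frac12)$. On the sphere $\|u\|^2+h^2=\Gamma_0^2$, with starting point $(0,\Gamma_0)$, let
\[
f_i(u,h)=\chi(h/\Gamma_0)\big(\varphi_i(u)-3\Gamma_0^2\big).
\]
We take $\Gamma_0\ge C_0H$ for a large constant $C_0$, and also $\Gamma_0\ge M^{2/\nu}$ if $\nu>0$. On the sphere, $\varphi\le\frac52\Gamma_0^2$, so $f\ge\varphi-3\Gamma_0^2$. The initial gap is thus at most $5H/M^2$.

We can write $f_i(x)=\Gamma_0^2\psi_i(x/\Gamma_0)-M^{-2}\chi(h/\Gamma_0)\Sigma(u)$, where the derivatives of $\psi_i$ up to order four are $\mathcal{O}(1)$ on the unit ball. Also $\|D^q\PM\|\lesssim\Gamma_0^{1-q}$ on $U(\Gamma_0/2)$ for $1\le q\le4$. Hence $L\lesssim1$, $L_f\lesssim\Gamma_0$ and $Q\lesssim1/\Gamma_0$. After composition with $\PM$, the first part of $f_i$ satisfies Assumption~\ref{high} with constant $\mathcal{O}(\Gamma_0^{-\nu})$, by scaling. The second part has derivatives of orders $2,3,4$ bounded by $\mathcal{O}(M^{-2})$. So for some constant $C_1\ge1$, Eq.~(\ref{ell}) holds with $\ell=C_1$, and for $\nu>0$ Assumption~\ref{high} holds with $\rho=C_1M^{-2}$.

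If $|h|\ge\Gamma_0/2$, then $\nabla f=\pm(\nabla\varphi,0)$, and $\|\grad f\|\ge\frac12\|\nabla\varphi\|$. If $|h|<\Gamma_0/2$, then $\|u\|^2\ge\frac34\Gamma_0^2$ and
\[
\langle\nabla\varphi,u\rangle\ge M^{-2}\big(\|u\|^2-C\sqrt H\|u\|\big)\ge\Gamma_0^2/(2M^2).
\]
In this case put $s=h/\Gamma_0$. The tangent vector $w=(hu,-\|u\|^2)/\Gamma_0^2$ has norm at most one, and
\[
\langle\nabla f,w\rangle\ge\frac{\Gamma_0}{2M^2}\,s\chi(s)+\frac{3\Gamma_0}8\,\chi'(s)\ge M^{-2}.
\]
The last step holds for large $C_0$, because $s\chi(s)+\chi'(s)$ has a positive minimum on $[-\frac12,\frac12]$. With (\ref{cert}), we conclude that $\|\grad f\|>\theta/(4M^2)$ at every point of the sphere with $e_+^\top u_H=0$.

\emph{Step 3: counting rounds.} Since $\Psi(0)=\Psi'(0)=0$, a gradient query can activate a coordinate $(j,p)$ in only three ways:
\begin{itemize}
\item the agent owns an edge joining $(j,p)$ to a coordinate that is active for it;
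\item $p\le M$, and either $j=1$ or the last third of block $j-1$ contains an active coordinate;
\item $p>2M$, and the last third of block $j$ already contains an active coordinate.
\end{itemize}
Hence the coordinates $(j,p)$ with $M+1\le p\le2M+1$ first appear in the network in lexicographic order, at most one per gradient round. Until the last of them appears, $e_+^\top u_H=0$ at every point supported on the active sets.

Let $M+1\le p\le2M$. Before $(j,p+1)$ appears, only owners of the edge $(p-1,p)$ can activate $(j,p)$ by a query. This coordinate must then reach an owner of the edge $(p,p+1)$, which takes more than $n/3$ communication rounds. In total, at least $HM$ gradient rounds and $HMn/3$ communication rounds are needed.

\emph{Step 4: scaling.} Put $\ell'=\ell/C_1$ and
\[
M=\Big\lceil\Big(\frac{\ell^{1+\nu}}{\rho\,\epsilon^{\nu/2}}\Big)^{\frac1{2+2\nu}}\Big\rceil,\qquad b=\frac{4M^2\sqrt\epsilon}{\theta\ell'},\qquad H=\Big\lfloor\frac{\theta^2\ell'\Delta}{80M^2\epsilon}\Big\rfloor .
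\]
Let $\Gamma_0$ be the least number that meets the requirements of Step 2 and satisfies $b\Gamma_0\ge1$. Use the functions $\ell'b^2f_i(x/b)$ on the sphere of radius $b\Gamma_0$. They satisfy (\ref{ell}). For $\nu>0$, their H\"older constant is at most $\ell b^{-\nu}M^{-2}\le\rho$. The initial gap is at most $5\ell'b^2H/M^2\le\Delta$, and the gradient threshold of Step 2 becomes $\ell'b\theta/(4M^2)=\sqrt\epsilon$. Since $M^2\epsilon\to0$ as $\epsilon\to0$, for small $\epsilon$ we have $H\ge1$ and $HM\gtrsim\ell\Delta/(M\epsilon)\gtrsim\mathcal{K}(\epsilon)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{qu} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
\bibitem{chen21} S. Chen, A. Garcia, M. Hong, and S. Shahrampour, ``Decentralized Riemannian gradient descent on the Stiefel manifold,'' in \emph{Proc. ICML}, 2021.
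\bibitem{deng} K. Deng and J. Hu, ``Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds,'' arXiv:2304.08241, 2023.
\bibitem{hu} J. Hu and K. Deng, ``Improving the communication in decentralized manifold optimization through single-step consensus and compression,'' arXiv:2407.08904, 2024.
\bibitem{rmt} J. Chen, T. Zhu, H. Ye, L. Liu, G. Dai, Y. Liu, Y. Jiang, and I. W. Tsang, ``Riemannian momentum tracking: Distributed optimization with momentum on compact submanifolds,'' arXiv:2602.13646, 2026.
\bibitem{prextra} Y. Xiong, C. Ouyang, K. You, Y. Shi, and L. Wu, ``Loopless proximal Riemannian gradient EXTRA for distributed optimization on compact manifolds,'' arXiv:2603.08367, 2026.
\bibitem{rfextra} S. Li and J. Hu, ``A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold,'' arXiv:2604.23754, 2026.
\bibitem{cupg} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``\,`Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions,'' in \emph{Proc. ICML}, 2017.
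\bibitem{lilin} H. Li and Z. Lin, ``Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{double} F. Patitucci, R. Jiang, and A. Mokhtari, ``Improving online-to-nonconvex conversion for smooth optimization via double optimism,'' arXiv:2510.03167, 2025.
\bibitem{marumo} N. Marumo and A. Takeda, ``Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians,'' \emph{Math. Program.}, 2024.
\bibitem{xiong} S. Xiong, S. Jerad, and C. Cartis, ``A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate,'' arXiv:2605.02127, 2026.
\bibitem{zhang} H. Zhang \emph{et al.}, ``Matching randomized first-order bounds for higher-order smooth nonconvex optimization,'' arXiv:2610.17074, 2026.
\bibitem{zhou} D. Zhou, ``Sharp first-order lower bounds for higher-order smooth nonconvex optimization,'' arXiv:2606.05438, 2026.
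\bibitem{cb} C. Criscitiello and N. Boumal, ``An accelerated first-order method for non-convex optimization on manifolds,'' arXiv:2008.02252, 2020.
\bibitem{clarke} F. H. Clarke, R. J. Stern, and P. R. Wolenski, ``Proximal smoothness and the lower-$C^2$ property,'' \emph{J. Convex Anal.}, vol. 2, 1995.
\bibitem{leob} G. Leobacher and A. Steinicke, ``Existence, uniqueness and regularity of the projection onto differentiable manifolds,'' \emph{Ann. Global Anal. Geom.}, vol. 60, 2021.
\bibitem{xiao} N. Xiao, X. Liu, and K.-C. Toh, ``Dissolving constraints for Riemannian optimization,'' \emph{Math. Oper. Res.}, vol. 49, 2024.
\bibitem{zhu} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol. 46, pp. 322--329, 2010.
\bibitem{o2nc} A. Cutkosky, H. Mehta, and F. Orabona, ``Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion,'' in \emph{Proc. ICML}, 2023.
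\bibitem{carmonlb} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{kim} D. Kim and J. A. Fessler, ``Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions,'' \emph{J. Optim. Theory Appl.}, vol. 188, 2021.
\bibitem{zamani} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134, 2023.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\end{thebibliography}

\end{document}
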